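# Incremental GeNGA: Inertia in the Null Space, with Matching Positive and Negative Convergence Results

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the metric tensor is singular, a generalized natural gradient is determined only up to a vector in the null space. Natural actor-critics learn their update direction incrementally, and so they carry this vector from one step to the next. We determine what this costs. First, we show that convergence can become logarithmically slow. For every two-timescale power-law schedule and every $\sigma>1$, there is a two-action bandit on which the squared gradient at step $i$ is at least of order $(\log i)^{-\sigma}$, even without noise. Unless the actor's step size is of order $1/i$, the return can also oscillate forever. Second, we prove the matching guarantee $\sum_i\|\nabla f(x_i)\|^2/i<\infty$, with no damping, projection, eigenvalue bound from below, or smoothness of the metric tensor. Both results extend to critics that forget, and they identify the weakest forgetting that restores the rate of ordinary gradient ascent. Third, we apply the guarantee to a natural actor-critic that learns from a single trajectory.

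## 1. Introduction

*Generalized natural gradient ascent* (GeNGA) extends natural gradient ascent (Amari, 1998) to metric tensors, $G(x)$, that are only positive semidefinite (Thomas, 2014). It may follow any solution, $w$, of $G(x)w=\nabla f(x)$, that is, any

$$w=G(x)^+\nabla f(x)+\left(I-G(x)^+G(x)\right)v .$$

Thomas showed that all choices of $v$ are equally steep, and concluded that policy gradient methods that solve this equation already perform GeNGA. Incremental methods (Bhatnagar et al., 2009; Degris et al., 2012) solve it by repeatedly correcting the previous $w$. Each correction lies in the range of the current $G(x)$, so nothing ever removes $v$, while the null space rotates as $x$ moves. We ask: *what does this inherited $v$ do to convergence?*

The analyses that we know of exclude this effect. They assume that $G$ is positive definite (Bhatnagar et al., 2009; Liu et al., 2020), regularize the critic (Xu et al., 2020), solve a new norm-constrained regression at each step (Agarwal et al., 2021), or use a modified regression that is well conditioned on its range (Naskar et al., 2026). The closest work concerns related methods. Raviola & Peherstorfer (2026) show, for evolution equations, that anchoring each direction to the last one gives the parameters a mass and preserves their velocity in the null space. Wang & Liu (2026) prove that the noiseless SPRING method of Goldshlager et al. (2024) converges if it forgets a fixed fraction of its direction at each step, and that it can grow without bound along the null space if it forgets nothing.

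Our first contribution is negative: the inherited $v$ can reduce a polynomial rate to a logarithmic one, whatever the exponents of the step sizes. Our second contribution is a proof that nothing worse can happen. Our third contribution applies this proof to reinforcement learning, where Thomas noted that the existing convergence proofs do not cover singular Fisher information matrices. To our knowledge, these are the first upper and lower bounds for the undamped incremental method with a general singular metric tensor.

Section 2 defines the method. Section 3 gives the lower bounds and Section 4 gives the upper bounds. Section 5 treats natural actor-critics, Section 6 contains examples, and Section 7 concludes.

## 2. Incremental Generalized Natural Gradient Ascent

We wish to maximize $f:\mathbb R^n\to\mathbb R$. We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_G:=\sqrt{z^\intercal Gz}$.

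**Assumption 1.** $f^*:=\sup f$ is finite, and $\nabla f$ exists and is $L$-Lipschitz. •

*Incremental GeNGA* starts from fixed $x_1$ and $w_1$ and uses the updates

$$w_{i+1}=(1-\lambda_i)w_i+\beta_i\big(\hat g_i-\widehat G_iw_i\big),\qquad x_{i+1}=x_i+\alpha_iw_{i+1}.\tag{1}$$

We call $x$ the actor and $w$ the critic. Here $\hat g_i$ and $\widehat G_i$ estimate $\nabla f(x_i)$ and $G(x_i)$, and we call the method *exact* when they equal these quantities. Our main interest is in $\lambda_i=0$. A positive *forgetting rate*, $\lambda_i$, is equivalent to adding $(\lambda_i/\beta_i)I$ to the metric tensor.

Throughout, let $m_0:=m_1$ and

$$m_i:=\frac{\alpha_i}{\beta_i},\qquad h_i:=\sqrt{\alpha_i\beta_i},\qquad \delta_i:=1-\frac{m_i}{m_{i-1}},\qquad \gamma_i:=\delta_i+\lambda_i .$$

With $p_i:=\sqrt{m_i}\,w_{i+1}$ and $\mu_i:=(1-\lambda_i)\sqrt{1-\delta_i}$, the updates become

$$p_i=\mu_ip_{i-1}+h_i\big(\hat g_i-\widehat G_iw_i\big),\qquad x_{i+1}=x_i+h_ip_i.\tag{2}$$

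This is a heavy ball (Polyak, 1964) with mass $m_i$ and friction tensor $G$. In the null space of $G$ there is no friction. The ball loses energy there only because it forgets or because its mass shrinks, at a combined rate of order $\gamma_i$. We will see that $\gamma_i$, rather than $\alpha_i$, sets the worst-case rate.

**Assumption 2 (Power-Law Schedule).** $\alpha_i=\alpha_1i^{-a}$, $\beta_i=\beta_1i^{-b}$, and $\lambda_i=\lambda_1i^{-q}$, where $\alpha_1,\beta_1>0$ and $\frac12<b\le a\le q\le1$. Either $\lambda_1>0$, or else $\lambda_1=0$ and $q=1$. •

In the two-timescale case, $b<a$, the rate $\gamma_i$ is within constant factors of $i^{-q}$ for $i\ge2$.

## 3. Slow Convergence and Divergence

In this section a *bandit* is a function $f:\mathbb R^n\to[\frac18,\frac78]$ with a bounded Lipschitz gradient. The policy takes an action with reward one with probability $f(x)$, and otherwise takes an action with reward zero. The expected reward is $f$, and the Fisher information matrix is

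$$G(x)=\frac{\nabla f(x)\nabla f(x)^\intercal}{f(x)(1-f(x))}.$$

We will make the ball coast along a helix, so that almost all of the gradient is spent on turning it. We prescribe the iterates first and interpolate the function afterwards, as Cartis et al. (2010) did for other methods. We use the following form of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). Suppose that bounded values $f_x$ and vectors $g_x$ are given on a closed set, and that for some constant $C$ and all $x,y$ in the set,

$$\|g_y-g_x\|\le C\|y-x\|,\qquad |f_y-f_x-g_x^\intercal(y-x)|\le C\|y-x\|^2.\tag{3}$$

Then they are the values and gradients of a bounded function on $\mathbb R^n$ with a bounded Lipschitz gradient.

**Lemma 1.** Let Assumption 2 hold. Let $\rho_i\in(0,1]$, and suppose that $r_i:=\rho_{i-1}/\rho_i$ and $\Delta_i:=\rho_i-\rho_{i-1}$ satisfy

$$r_i=1+O(\alpha_i),\qquad r_{i+1}-r_i=O(\alpha_i^2),\tag{4}$$

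$$\sum_{i\ge2}\left(\gamma_i\rho_i^2+\frac{\Delta_i^2}{\alpha_i}\right)<\infty.\tag{5}$$

Then there are a bandit with $n=3$ and constants $c,\kappa>0$ with the following property. For exact incremental GeNGA started from $x_1=w_1=0$, we have $\|\nabla f(x_i)\|\ge c\rho_i$ for all $i$, and $f(x_{i+1})-\kappa^2\rho_i^2$ converges.

*Proof.* Replacing $f(x)$ by $f(tx)$ has the same effect as multiplying every $\beta_i$ by $t^2$, up to a rescaling of $x$ and $w$. So we may assume that $h_1=1$. Below, the constants in $O(\cdot)$ depend on neither $i$ nor $\kappa\in(0,1]$. Assumption 2 gives

$$\tfrac1i+\gamma_i=O(\alpha_i),\quad \alpha_i=O(h_i),\quad |1-\mu_i|\le\gamma_i,\quad \mu_{i+1}-\mu_i=O(\alpha_i^2).$$

*The path.* Let $\tau_i:=h_1+\dots+h_i$ and $T(\tau):=[\cos\tau,\sin\tau,1]^\intercal$. Prescribe $p_0:=0$ and $p_i:=\kappa\rho_iT(\tau_i)$. This fixes every $x_i$ and $w_i$. By (2), the method follows this path if

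$$\nabla f(x_i)-G(x_i)w_i=F_i:=\frac{p_i-\mu_ip_{i-1}}{h_i}\quad\text{for all }i.\tag{6}$$

Write $F_i=\kappa\rho_iu_i$ and $F_i^\intercal w_i=\kappa^2\rho_i^2z_i$. Then $u_1=T(1)$ and $z_1=0$. For $i\ge2$, with $c_i:=1-\mu_ir_i$,

$$u_i=\frac{T(\tau_i)-T(\tau_{i-1})}{h_i}+\frac{c_i}{h_i}T(\tau_{i-1}),\qquad z_i=r_i\sqrt{1-\delta_i}\;\frac{2c_i+\cos h_i-1}{\alpha_i}.$$

By (4), $c_i=O(\alpha_i)$ and $c_{i+1}-c_i=O(\alpha_i^2)$. The first term of $u_i$ is $T'(\tau_i)+O(h_i)$. Also, $\alpha_i$, $h_i$, and $1-\cos h_i$ each change by a factor $1+O(1/i)$ per step. Hence

$$\|u_i\|+|z_i|=O(1),\qquad \|u_{i+1}-u_i\|+|z_{i+1}-z_i|=O(h_i).\tag{7}$$

Since $T'(\tau_{i-1})$ is a unit vector and $u_i^\intercal T'(\tau_{i-1})=\sin(h_i)/h_i$, we have $\|u_i\|\ge\frac12$. Since $\rho_ic_i=(1-\mu_i)\rho_i+\mu_i\Delta_i$, we have

$$\rho_i|z_i|=O\left(\beta_i+\frac{\gamma_i\rho_i+|\Delta_i|}{\alpha_i}\right).\tag{8}$$

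*The values and gradients.* Let $f_1:=\frac12$, and recursively define

$$y_i:=\frac{F_i^\intercal w_i}{f_i(1-f_i)},\quad s_i:=\frac{2}{1+\sqrt{1-4y_i}},\quad g_i:=s_iF_i,\quad f_{i+1}:=f_i+h_ig_i^\intercal p_i .$$

Because $s_i-s_i^2y_i=1$, any bandit with $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ satisfies (6).

We show that the recursion is well defined for small $\kappa$. As long as $f_i\in[\frac14,\frac34]$, (7) gives $|y_i|\le\frac18$, and so $s_i\in[\frac12,2]$ and $s_i=1+O(\kappa^2|z_i|)$. The first increment is $f_2-f_1=2\kappa^2\rho_1^2$. For $i\ge2$,

$$h_iF_i^\intercal p_i=\kappa^2\left(2\rho_i^2-\mu_i\rho_i\rho_{i-1}(1+\cos h_i)\right)=\kappa^2\left(\rho_i^2-\rho_{i-1}^2+O(\gamma_i\rho_i^2+h_i^2)\right).$$

We multiply by $s_i$ and use (8), $|\rho_i^2-\rho_{i-1}^2|=O(\rho_i|\Delta_i|)$, and $|\Delta_i|=O(\alpha_i\rho_i)$. This gives

$$f_{i+1}-f_i=\kappa^2\left(\rho_i^2-\rho_{i-1}^2\right)+\kappa^2\,O\left(h_i^2+\gamma_i\rho_i^2+\frac{\Delta_i^2}{\alpha_i}\right).$$

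The error terms are summable by (5), so $|f_{i+1}-\frac12|=O(\kappa^2)$. For small $\kappa$, induction now keeps every $f_i$ in $[\frac14,\frac34]$. It also follows that $f_{i+1}-\kappa^2\rho_i^2$ converges and that $\|g_i\|\ge\kappa\rho_i/4$.

*The interpolation.* By (4), (7), and $f_{i+1}-f_i=O(h_i)$, we have $s_{i+1}-s_i=O(h_i)$. So

$$\|g_{i+1}-g_i\|=O(\kappa\rho_ih_i)=O(\|x_{i+1}-x_i\|).$$

Each step increases the third coordinate by $1/\sqrt2$ times the length of the step. For $j<k$, the path from $x_j$ to $x_k$ therefore has length at most $\sqrt2\|x_k-x_j\|$. This gives the first inequality in (3). The second follows from

$$f_k-f_j-g_l^\intercal(x_k-x_j)=\sum_{i=j}^{k-1}(g_i-g_l)^\intercal(x_{i+1}-x_i),\qquad l\in\{j,k\}.$$

Either $\|x_i\|\to\infty$, or $x_i$ converges and the data extend to its limit by continuity. In both cases Whitney's theorem applies. Finally, we compose the extension with a smooth map $\mathbb R\to[\frac18,\frac78]$ that has bounded derivatives and is the identity on $[\frac14,\frac34]$. The result is the required bandit. □

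**Theorem 1.** Let Assumption 2 hold. In each case below there is a bandit with $n=3$ on which exact incremental GeNGA, started from $x_1=w_1=0$, behaves as stated.

1. If $b<a$ and $\sigma>1$, then $\|\nabla f(x_i)\|^2\ge c\,i^{q-1}(\log(i+2))^{-\sigma}$ for all $i$ and some $c>0$.
2. If $b<a<q$, then $f(x_i)$ does not converge and $\limsup_i\|\nabla f(x_i)\|>0$.
3. If $b=a$ and $\lambda_1=0$, then $\inf_i\|\nabla f(x_i)\|>0$.

*Proof.* We apply Lemma 1 with $\rho_i=e^{-\phi(i)}$ for a function $\phi\ge0$. Condition (4) holds whenever $\phi'(t)=O(t^{-a})$ and $\phi''(t)=O(t^{-2a})$.

For the first case, take

$$\phi_0(t):=\tfrac12\big((1-q)\log t+\sigma\log\log(t+2)\big).$$

Its first two derivatives are $O(1/t)$ and $O(1/t^2)$. Both terms in (5) are $O(i^{-1}(\log i)^{-\sigma})$, which is summable.

For the second case, fix $\sigma=2$ and $d\in(a,q)$. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-\frac14,\frac14]$, with $\chi(0)=1$. Take

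$$\phi(t):=\Big(1-\sum_{k\ge1}\chi\big(2^{-dk}(t-2^k)\big)\Big)\phi_0(t).$$

The bumps have disjoint supports. On the $k$th, $\phi'=O(k2^{-dk})$ and $\phi''=O(k2^{-2dk})$, so (4) holds. That bump affects $O(2^{dk})$ indices. It adds $O(2^{(d-q)k}+k^22^{(a-d)k})$ to the series in (5), and these additions are summable. Now $\rho_i=1$ when $i=2^k$, whereas $\liminf_i\rho_i=0$. Both claims follow from Lemma 1.

For the third case, $\gamma_i=0$, so we may take $\rho_i=1$. □

When $b<a$, the critic in these examples consists almost entirely of $v$. By (7), its projection onto the range of $G(x_i)$ has length $O(\sqrt{m_i}\,\|w_i\|)$.

Small nonzero eigenvalues are not the cause of the slowdown. To see this, use $s_i:=1+\kappa^2z_i/\|u_i\|^2$ in the proof of Lemma 1, which preserves all of the estimates on $s_i$. Then (6) holds when $G(x)$ is $\kappa^2$ times the orthogonal projection onto the span of $\nabla f(x)$. For this metric tensor, GeNGA with $v=0$ is ordinary gradient ascent with rescaled steps, and so it satisfies $\sum_i\alpha_i\|\nabla f(x_i)\|^2<\infty$. Incremental GeNGA, with the same $f$ and $G$, still obeys Theorem 1.

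## 4. Convergence

We now show that Theorem 1 describes the worst case. We allow more general step sizes, and estimates that are noisy and biased.

**Assumption 3.** The step sizes are deterministic and positive, $\sum_i\alpha_i=\infty$, and $\sum_i\beta_i^2<\infty$. Both $\alpha_i$ and $m_i$ are nonincreasing, $m_i\to0$, and $0\le\lambda_i=O(\beta_i)$. •

This holds under Assumption 2 when $b<a$. It implies that $\sum_i(\alpha_i^2+h_i^2)<\infty$ and $\sum_i\delta_i=\infty$.

Let $(\mathcal F_i)$ be a filtration such that $\hat g_i$ and $\widehat G_i$ are $\mathcal F_{i+1}$-measurable. Write $\mathbb E_i:=\mathbb E[\,\cdot\mid\mathcal F_i]$, $g_i:=\nabla f(x_i)$, and $U_i:=f^*-f(x_i)$.

**Assumption 4.** The $\widehat G_i$ are symmetric, positive semidefinite, and bounded by a constant. For some constant $B$ and all $z$, $|\hat g_i^\intercal z|\le B(1+U_i)\|z\|_{\widehat G_i}$. •

This is a quantitative form of the requirement that a generalized natural gradient exists. It imposes no relation between successive $\widehat G_i$.

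**Assumption 5.** $\hat g_i=g_i+\xi_i+(e_i-e_{i+1})+\zeta_i+\epsilon_i$, where $\xi_i,e_i,\zeta_i,\epsilon_i$ are $\mathcal F_{i+1}$-measurable and bounded by a constant, and:

- $\mathbb E_i\xi_i=0$, and $e_i$ is $\mathcal F_i$-measurable;
- $\|\zeta_i\|\le C\|x_{i+1}-x_i\|$ for a constant $C$;
- $|\epsilon_i^\intercal z|\le\eta_i\|z\|_{\widehat G_i}$ for all $z$, where $\eta_i$ is bounded and $\mathcal F_i$-measurable. •

**Assumption 6.** $\sum_i\alpha_i\eta_i^2<\infty$ almost surely. •

The terms $e_i$ and $\zeta_i$ arise from Markov sampling, and $\epsilon_i$ is bias. The exact method satisfies Assumptions 5 and 6 with all errors equal to zero. The problems of Section 3 satisfy Assumptions 1 and 4.

Let $M_i:=\widehat G_i+(\lambda_i/\beta_i)I$ and $d_i:=\hat g_i-M_iw_i$, so that $w_{i+1}=w_i+\beta_id_i$. Define the kinetic energy, the total energy, and the dissipation by

$$K_i:=\tfrac12m_{i-1}\|w_i\|^2,\qquad H_i:=U_i+K_i,\qquad D_i:=w_i^\intercal M_iw_i .$$

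The usual two-timescale argument shows that $w_i$ stays bounded and tracks a natural gradient. In Section 3, $w_i$ can be unbounded, so we control $K_i$ instead.

**Lemma 2.** Let Assumptions 1, 3, 4, and 5 hold, and let $W_i:=1+H_i+\alpha_{i-1}w_i^\intercal e_i$. There are a deterministic $i_0$ and a deterministic summable sequence $\omega_i\ge0$ such that, for $i\ge i_0$, we have $W_i\ge\frac12(1+H_i)$ and

$$\mathbb E_iW_{i+1}\le(1+\omega_i)W_i-\delta_iK_i-\tfrac12\alpha_i\mathbb E_iD_i+2\alpha_i\eta_i^2.$$

*Proof.* Here $C$ denotes a deterministic constant that may change between lines. We have

$$\|x_{i+1}-x_i\|^2=\alpha_i^2\|w_{i+1}\|^2=2h_i^2K_{i+1}.\tag{9}$$

So $|\alpha_{i-1}w_i^\intercal e_i|\le Ch_{i-1}\sqrt{K_i}$, which gives the lower bound on $W_i$ for large $i$. Expanding the square gives

$$K_{i+1}=(1-\delta_i)K_i+\alpha_iw_i^\intercal d_i+\tfrac12h_i^2\|d_i\|^2.\tag{10}$$

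By Assumption 1 and (9),

$$U_{i+1}\le U_i-\alpha_ig_i^\intercal w_i-h_i^2g_i^\intercal d_i+Lh_i^2K_{i+1}.$$

Adding these,

$$H_{i+1}\le H_i-\delta_iK_i-\alpha_iD_i+\alpha_iw_i^\intercal(\hat g_i-g_i)+\tfrac12h_i^2\|d_i-g_i\|^2+Lh_i^2K_{i+1}.$$

Since $\|M_iw_i\|^2\le CD_i$, we have $\|d_i-g_i\|^2\le C(1+D_i)$. The terms of $\alpha_iw_i^\intercal(\hat g_i-g_i)$ other than $\alpha_iw_i^\intercal\xi_i$ satisfy

$$
\begin{aligned}
\alpha_iw_i^\intercal\epsilon_i&\le\tfrac14\alpha_iD_i+\alpha_i\eta_i^2,\\
\alpha_iw_i^\intercal\zeta_i&\le C\left(h_{i-1}^2K_i+h_i^2K_{i+1}\right),\\
\alpha_iw_i^\intercal(e_i-e_{i+1})&=\alpha_{i-1}w_i^\intercal e_i-\alpha_iw_{i+1}^\intercal e_{i+1}-(\alpha_{i-1}-\alpha_i)w_i^\intercal e_i+h_i^2d_i^\intercal e_{i+1}.
\end{aligned}
$$

The first two terms on the last line turn $H_i$ and $H_{i+1}$ into $W_i$ and $W_{i+1}$. The third is at most $C(\sqrt{\alpha_{i-1}}-\sqrt{\alpha_i})(1+K_i)$, because $\|w_i\|^2=2\beta_{i-1}K_i/\alpha_{i-1}$. The fourth is at most $Ch_i^2(1+U_i+D_i)$, because $\|g_i\|^2\le2LU_i$.

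For large $i$ we have $Ch_i^2D_i=C\beta_i\alpha_iD_i\le\frac14\alpha_iD_i$. Collecting terms,

$$
\begin{aligned}
(1-Ch_i^2)W_{i+1}\le{}&\Big(1+C\big(h_{i-1}^2+h_i^2+\sqrt{\alpha_{i-1}}-\sqrt{\alpha_i}\big)\Big)W_i\\
&-\delta_iK_i-\tfrac12\alpha_iD_i+\alpha_i\eta_i^2+\alpha_iw_i^\intercal\xi_i.
\end{aligned}
$$

We apply $\mathbb E_i$ and divide by $1-Ch_i^2$, which lies in $[\frac12,1]$ for large $i$. □

To pass from energy to gradients we use the inner product of the gradient and the momentum, a standard device for heavy ball methods (see, e.g., Gadat et al., 2018). Heavy balls with vanishing scalar friction were studied by Cabot et al. (2009). Here we also use Assumption 4, which makes any rapid change of $K_i$ dissipate energy.

**Theorem 2.** If Assumptions 1, 3, 4, 5, and 6 hold, then the following are true almost surely.

1. $\liminf_if(x_i)$ is finite. There is a subsequence along which $\nabla f(x_i)\to0$ and $f(x_i)$ tends to this lower limit.
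2. If $\liminf_i\gamma_i/\alpha_i>0$, then $f(x_i)$ converges.
3. If Assumption 2 also holds, then $\sum_ii^{-q}\|\nabla f(x_i)\|^2<\infty$.

*Proof.* Robbins & Siegmund (1971) proved the following for nonnegative adapted sequences. If $\mathbb E_iW_{i+1}\le(1+\omega_i)W_i-X_i+X_i'$ and $\sum_i(\omega_i+X_i')<\infty$ almost surely, then $W_i$ converges and $\sum_iX_i<\infty$ almost surely.

We apply this to Lemma 2. It shows that $H_i$ is bounded, so $W_i-1-H_i\to0$, and $H_i$ converges to some $H_\infty$. A nonnegative series is almost surely finite when the series of its conditional expectations is, so $\sum_i\alpha_iD_i<\infty$. Also $\sum_i\delta_iK_i<\infty$, and $\alpha_iD_i\ge2\lambda_i(1-\delta_i)K_i$. Therefore

$$\sum_i\alpha_iD_i<\infty,\qquad\sum_i\gamma_iK_i<\infty.\tag{11}$$

From now on $C$ may depend on the sample path. The sequences $U_i$, $K_i$, and $g_i$ are bounded.

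*The kinetic energy changes slowly.* By (10) and Assumption 4,

$$|K_{i+1}-K_i|\le C\alpha_i\sqrt{D_i}+\left(\delta_iK_i+C\alpha_iD_i+Ch_i^2\right),$$

and the terms in parentheses are summable. Let $k(j)$ be the least $k$ with $\sum_{i=j}^{k-1}\alpha_i\ge1$. For large $j$ this sum is at most $2$. By the Cauchy-Schwarz inequality and (11),

$$\max_{j\le i\le k(j)}|K_i-K_j|\to0\quad\text{as }j\to\infty.\tag{12}$$

*The kinetic energy controls the gradient.* Let $\Phi_i:=m_{i-1}g_i^\intercal w_i$. By Assumption 1,

$$\Phi_{i+1}\ge m_ig_i^\intercal w_{i+1}-2L\alpha_iK_{i+1}=(1-\delta_i)\Phi_i+\alpha_ig_i^\intercal d_i-2L\alpha_iK_{i+1}.$$

Since $\|\epsilon_i-M_iw_i\|^2\le C(\eta_i^2+D_i)$,

$$g_i^\intercal d_i\ge\tfrac12\|g_i\|^2-C(\eta_i^2+D_i)+g_i^\intercal(\xi_i+e_i-e_{i+1}+\zeta_i).$$

Hence

$$\alpha_i\|g_i\|^2\le4L\alpha_iK_{i+1}+2Y_i,\tag{13}$$

where

$$Y_i:=\Phi_{i+1}-\Phi_i+\delta_i\Phi_i+C\alpha_i(\eta_i^2+D_i)-\alpha_ig_i^\intercal(\xi_i+e_i-e_{i+1}+\zeta_i).$$

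We check term by term that $\sum_iY_i$ converges.

- We have $|\Phi_i|\le C\sqrt{m_{i-1}}\to0$ and $\delta_i\sqrt{m_{i-1}}\le2(\sqrt{m_{i-1}}-\sqrt{m_i})$. This handles the terms with $\Phi$.
- Assumption 6 and (11) handle $\alpha_i(\eta_i^2+D_i)$.
- The martingale $\sum_i\alpha_ig_i^\intercal\xi_i$ has summable conditional variances, so it converges almost surely.
- By (9), $\alpha_i|g_i^\intercal\zeta_i|\le C\alpha_ih_i$, which is summable.
- By (9), $\|\alpha_{i+1}g_{i+1}-\alpha_ig_i\|\le C(\alpha_i-\alpha_{i+1}+\alpha_ih_i)$. Summation by parts then handles the terms with $e$.

*The conclusions.* Since $\sum_i\gamma_i=\infty$, (11) gives $\liminf_iK_i=0$. As $f(x_i)=f^*-H_i+K_i$, it follows that $\liminf_if(x_i)=f^*-H_\infty$. Choose indices $j\to\infty$ with $K_j\to0$. By (12), $K_i\to0$ uniformly on $j\le i\le k(j)$. Summing (13) over $j\le i<k(j)$ shows that the smallest $\|g_i\|$ in this window tends to zero. This proves the first claim.

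For the second claim, (11) gives $\sum_i\alpha_iK_i<\infty$. By (12), $K_j\le\sum_{i=j}^{k(j)-1}\alpha_iK_i+o(1)$. So $K_j\to0$, and $f(x_j)$ converges.

For the third claim, multiply (13) by $i^{a-q}$ and sum. Since $i^{a-q}\alpha_i=O(\gamma_{i+1})$, the series with $K_{i+1}$ converges by (11). The series with $Y_i$ converges by Abel's test, because $i^{a-q}$ is bounded and nonincreasing. □

The first claim concerns the *worst* long-run value of $f$. So if $f$ is nearly optimal wherever its gradient is small, then the whole sequence $f(x_i)$ converges to $f^*$.

**Corollary 1.** Fix a schedule that satisfies Assumption 2 with $b<a$, and consider the problems that satisfy Assumptions 1, 4, 5, and 6. Almost surely,

$$\min_{i\le N}\|\nabla f(x_i)\|^2=\begin{cases}o(1/\log N)&\text{if }q=1,\\ o(N^{q-1})&\text{if }q<1.\end{cases}$$

Neither the power of $\log N$ in the first case nor the power of $N$ in the second can be improved. Moreover, $f(x_i)$ converges almost surely on all of these problems if and only if $q=a$.

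*Proof.* For every fixed $j$, the minimum is at most $\sum_{i\ge j}i^{-q}\|g_i\|^2\big/\sum_{i=j}^Ni^{-q}$. By Theorem 2, the numerator tends to zero as $j\to\infty$, which gives the rates. The remaining statements follow from the first two parts of Theorem 1 and the second part of Theorem 2. □

Without forgetting, then, no choice of $a$ and $b$ gives a polynomial worst-case rate, and only $a=1$ ensures that $f(x_i)$ converges. The weakest power-law forgetting that restores the guarantee $\sum_i\alpha_i\|\nabla f(x_i)\|^2<\infty$ of ordinary gradient ascent, when $a<1$, has $\lambda_i$ proportional to $\alpha_i$. Ollivier (2017) used this scaling in the TANGO algorithm, which he related to averaged stochastic gradient descent.

## 5. Natural Actor-Critic Methods

Consider a finite Markov decision process, and let $f(x)$ be the average reward of the policy $\pi_x$. Let $P_x$ be the state transition matrix under $\pi_x$, and let $\psi_x:=\nabla_x\log\pi_x$.

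**Assumption 7.** The vectors $\psi_x$ are bounded and Lipschitz in $x$. The powers $P_x^k$ converge geometrically, uniformly in $x$, to matrices $\bar P_x$ with identical rows. •

The agent follows one trajectory of states, actions, and rewards, $(S_i,A_i,R_i)$, drawing $A_i$ from $\pi_{x_i}$. Rewards are bounded, and $\mathcal F_i$ is the history up to $S_i$. A weight vector, $\nu_i$, linearly encodes estimates $\hat J_i$ and $\hat V_i$ of the average reward and the differential value function. The temporal-difference error is

$$\mathrm{TD}_i:=R_i-\hat J_i+\hat V_i(S_{i+1})-\hat V_i(S_i).$$

With $\psi_i:=\psi_{x_i}(S_i,A_i)$, we use (1) with

$$\hat g_i:=\mathrm{TD}_i\,\psi_i,\qquad\widehat G_i:=\psi_i\psi_i^\intercal .$$

When $\lambda_i=0$, these are the actor and advantage updates in Algorithm 3 of Bhatnagar et al. (2009), without their projection of the actor. The value weights follow $\nu_{i+1}=\Pi_Q(\nu_i+\beta_i\mathcal T_i)$, where $\Pi_Q$ projects onto a compact convex set $Q$ that contains $\nu_1$. The increment $\mathcal T_i$ is an affine function of $\nu_i$, with bounded coefficients determined by the current transition. Let $\bar{\mathcal T}_x(\nu)$ be its stationary mean under $\pi_x$.

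**Assumption 8.** A Lipschitz map $x\mapsto\nu^*(x)\in Q$ encodes the true average reward and, up to a constant, the true differential values. For some $\ell>0$, all $x$, and all $\nu\in Q$,

$$(\nu-\nu^*(x))^\intercal\bar{\mathcal T}_x(\nu)\le-\ell\|\nu-\nu^*(x)\|^2.\quad\bullet$$

This is the usual stability condition for linear temporal-difference learning, together with exact representability of the values. It places no restriction on the Fisher information matrix.

**Theorem 3.** If Assumptions 3, 7, and 8 hold and $\sum_i\alpha_i^2/\beta_i<\infty$, then this natural actor-critic satisfies all of the conclusions of Theorem 2.

*Proof.* We use the Poisson equation method (Benveniste et al., 1990). By Assumption 7, $P_x$ is Lipschitz and $Z_x:=(I-P_x+\bar P_x)^{-1}$ is bounded. The identity $\bar P_y-\bar P_x=\bar P_y(P_y-P_x)Z_x$ shows that $\bar P_x$ is Lipschitz, and hence so is $Z_x$. Let $\varphi$ be a function of the state that is bounded and Lipschitz in $x$, or in $(x,\nu)$. Then so is $\hat\varphi:=Z_x\varphi$, and

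$$\varphi-\bar P_x\varphi=\hat\varphi-P_x\hat\varphi.\tag{14}$$

Let $\mathrm{TD}_i^*$ be the error computed from $\nu^*(x_i)$, and let $\varphi(x_i,S_i):=\mathbb E_i[\mathrm{TD}_i^*\psi_i]$. By the policy gradient theorem (Sutton et al., 2000), the stationary mean of $\varphi(x,\cdot)$ is $\nabla f(x)$. So Assumption 1 holds. Assumption 4 holds because $\mathrm{TD}_i$ is bounded. By (14), Assumption 5 holds with

$$
\begin{aligned}
\xi_i&:=\mathrm{TD}_i^*\psi_i-\varphi(x_i,S_i)+\hat\varphi(x_i,S_{i+1})-\mathbb E_i\hat\varphi(x_i,S_{i+1}),\\
e_i&:=\hat\varphi(x_i,S_i),\qquad\zeta_i:=\hat\varphi(x_{i+1},S_{i+1})-\hat\varphi(x_i,S_{i+1}),\\
\epsilon_i&:=(\mathrm{TD}_i-\mathrm{TD}_i^*)\psi_i,\qquad\eta_i:=C\|\tilde\nu_i\|,
\end{aligned}
$$

where $\tilde\nu_i:=\nu_i-\nu^*(x_i)$ and $C$ is again deterministic.

It remains to verify Assumption 6. Projection is nonexpansive and $\nu^*$ is Lipschitz, so Young's inequality gives

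$$\|\tilde\nu_{i+1}\|^2\le(1+\ell\beta_i)\|\tilde\nu_i\|^2+2\beta_i\tilde\nu_i^\intercal\mathcal T_i+C\left(\beta_i^2+\|x_{i+1}-x_i\|^2/\beta_i\right).$$

Apply (14) to $\mathbb E_i[\tilde\nu_i^\intercal\mathcal T_i]$, viewed as a function of $(x_i,\nu_i,S_i)$, and let $\chi_i$ be the value of the solution there. With $y_i:=\mathbb E\|\tilde\nu_i\|^2$, Assumption 8 gives

$$\mathbb E[\tilde\nu_i^\intercal\mathcal T_i]\le-\ell y_i+\mathbb E[\chi_i-\chi_{i+1}]+C\left(\beta_i+\mathbb E\|x_{i+1}-x_i\|\right).$$

Combining these with (9),

$$\ell\beta_iy_i\le y_i-y_{i+1}+2\beta_i\mathbb E[\chi_i-\chi_{i+1}]+C\left(\beta_i^2+\alpha_i\mathbb EK_{i+1}\right).$$

We multiply by $m_i$ and sum. The difference terms have bounded sums, because $y_i$ and $\chi_i$ are bounded while $m_i$ and $\alpha_i$ are nonincreasing. Let $\Sigma_N:=\sum_{i\le N}\alpha_iy_i$. Lemma 2 does not use Assumption 6, and each $W_i$ is a bounded random variable. So taking expectations in Lemma 2 gives $\mathbb EK_{i+1}\le C(1+\Sigma_i)$. Hence

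$$\Sigma_N\le C+C\sum_{i\le N}m_i\alpha_i(1+\Sigma_i).$$

Since $\sum_im_i\alpha_i<\infty$, we can choose $j$ with $C\sum_{i>j}m_i\alpha_i\le\frac12$. Then $\Sigma_N\le C'+\frac12\Sigma_N$ for a constant $C'$ and all $N$. So $\sum_i\alpha_i\mathbb E\eta_i^2<\infty$, which implies Assumption 6. □

For power laws, the extra condition in Theorem 3 is $2a-b>1$. It is used only for learning the state values, and is not needed when they are known.

## 6. Examples

All of the examples below use $\lambda_i=0$.

### 6.1. Convergence Where GeNGA Diverges

Thomas (2014) gave two problems on which GeNGA diverges. Exact incremental GeNGA solves both from every $(x_1,w_1)$, using his actor step sizes and $\beta_i=i^{-2/3}$.

The first has $f(x)=-x^2$ and $\alpha_i=\frac1{2i}$, with $G(x)=2-x^2$ on $(-1,1)$ and $G(x)=x^{-2}$ elsewhere. Assumption 4 holds with $B=2$. By the first part of Theorem 2, $\liminf_if(x_i)=0$, and so $x_i\to0$.

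The second is a two-action problem with its Fisher information matrix and $\alpha_i=\frac4i$. It has $f(x)=\frac34-\frac{x^2}{32}$ on $[-2,2]$ and $f(x)=\frac12+\frac1{2x^2}$ elsewhere. By the first two parts of Theorem 2, either $x_i\to0$ or $|x_i|\to\infty$.

Suppose the latter. The steps tend to zero by (9), so by symmetry we may assume that $x_i\to+\infty$. For large $i$,

$$w_{i+1}=(1-\beta_iG(x_i))w_i-\beta_ix_i^{-3},\qquad0\le\beta_iG(x_i)\le1.$$

So $w_i$ is bounded above, $x_i=O(\log i)$, and $\sum_i\beta_ix_i^{-3}=\infty$. Then $w_i$ eventually becomes negative and stays negative, which is a contradiction. Hence $x_i\to0$, the global maximum.

### 6.2. Divergence Without Monotone Step Sizes

The usual two-timescale conditions require only that $\sum_i\alpha_i=\sum_i\beta_i=\infty$, $\sum_i(\alpha_i^2+\beta_i^2)<\infty$, and $\alpha_i/\beta_i\to0$. They cannot replace Assumption 3. Take the first problem above with $x_1=2$. We build a schedule in blocks, such that block $k$ starts with $|x|\ge2k$.

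First hold $x$ fixed and take $N$ critic steps of size $t/N$. By choosing $t$ and then $N$ large, we bring $w$ arbitrarily close to $G(x)^{-1}\nabla f(x)=-2x^3$, while adding at most $2^{-k}$ to $\sum_i\beta_i^2$. Then take one step with $\alpha=\frac1{2k}$ and $\beta=k^{-2/3}$. The result is arbitrarily close to $x-x^3/k$, whose magnitude is at least $6k>2(k+1)$.

By continuity, the block still ends with $|x|\ge2(k+1)$ if its first $N$ steps use small enough positive actor step sizes, $\alpha\le\beta/k$. The resulting schedule satisfies the usual conditions, and $x_i$ is unbounded.

### 6.3. Normalized Policies

Starting from $w_1=0$ does not keep $v$ at zero, even for simple policies and sampled updates. Suppose that $\pi_x$ depends only on $x/\|x\|$ when $\|x\|>1$, and that $\|x_1\|>1$. In this region $x$ lies in the null space of the Fisher information matrix, and $\psi_i^\intercal x_i=0$. On every sample path, by induction,

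$$x_{i+1}^\intercal w_{i+1}=x_i^\intercal w_i+\alpha_i\|w_{i+1}\|^2,\qquad\|x_{i+1}\|^2\ge\|x_i\|^2+2\alpha_ix_i^\intercal w_i .$$

After the first nonzero update, $x_i^\intercal w_i$ stays above a positive constant. So the critic never again equals $G(x_i)^+\nabla f(x_i)$, and $\|x_i\|\to\infty$. An analysis that assumes bounded iterates cannot cover this case, whereas Theorem 3 needs no such assumption.

## 7. Conclusion and Future Work

When a generalized natural gradient is learned incrementally, its free component acts as a velocity without friction. We showed that a decreasing ratio of actor to critic step sizes is enough to obtain a stationarity guarantee, and that the worst-case rate is then logarithmic for every power-law schedule. We also found the forgetting that restores the usual rate, and applied the guarantee to a natural actor-critic.

Our upper bounds concern stationarity rather than global optimality. Our lower bounds use exact updates, and bandits that depend on the schedule and on which the iterates are unbounded. It remains open whether the logarithmic rate persists under sampling noise, and whether analytic policies with bounded iterates always give a polynomial rate.
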